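# Sparse Regression with a Deterministic Design Is a Gaussian Sequence Model up to Relabelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when sparse linear regression with a deterministic design and $p\gg n$ can be replaced by the Gaussian sequence model. For unrestricted decision problems it never can, even with one nonzero coefficient. For problems that do not depend on the labels and signs of the variables, we prove asymptotic equivalence in the sense of Le Cam. When $p$ is polynomial in $n$ and the Gram matrix satisfies two checkable conditions, this equivalence holds if and only if $s\log p=o(n^{1/2})$, and the debiased Lasso is then asymptotically sufficient. Under an additional restricted isometry condition, all such problems with bounded loss have asymptotically the same minimax risk in the two models. When $p$ is a large power of $n$, the equivalence extends to strongly correlated designs, with no inflation of the variance.

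## 1. Introduction

Much of the exact theory of sparse inference has been developed in the Gaussian sequence model. Sharp results are available there for detection [DJ04], variable selection [BNST18] and multiple testing [ACR24]. Their counterparts in regression have been obtained one problem at a time, usually for random designs [ITV10, JJ12, SC16, JM18, NT20]. Less is known for deterministic designs. The detection boundary was found in [ACP11], the Lasso with random supports and signs was analyzed in [CP09], and universality of regularized least squares was proved in [DSL24]. The performance of Bayes optimal procedures with structured designs is listed as an open direction in [MSB+26].

In nonparametric statistics, such transfers are made for all bounded losses at once by proving that two experiments are asymptotically equivalent [BL96, Nus96, Rei08]. The low-dimensional projection estimator (LDPE), or debiased Lasso, of Zhang and Zhang [ZZ14] suggests a similar principle; see also [vdGBRD14, JM14]. Zhang and Zhang describe their method as converting regression into a Gaussian sequence. They work with a deterministic design and sparsity $s\log p=o(n^{1/2})$, a condition that is necessary for root-$n$ confidence intervals under random designs with unknown covariance [CG17].

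Their approximation concerns finitely many coordinates at a time, or the maximum error. It does not say that the vector behaves like $p$ independent observations, and its noise in fact lies in a subspace of dimension $n$. Nor does it say that the conversion preserves the information in the data.

We prove that both statements hold up to relabelling, and that the sparsity condition of [ZZ14] is exactly the right one. Detection, support recovery, false discovery control and estimation in a symmetric norm are all unchanged when the variables are permuted or their signs are flipped. One theorem therefore transfers all of them, with bounded loss, to each fixed design in a large class. The class includes explicit algebraic designs, partial Hadamard matrices and typical realizations of random matrices. To our knowledge, no equivalence theorem of this kind was available for a deterministic design with $p\gg n$.

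The main tool concerns a Gaussian vector whose correlations are of order $n^{-1/2}$. After a small perturbation, its $n^{1+\alpha}$ largest absolute values are close in total variation to those of an independent sample. This number exceeds the dimension of the regression noise. Classical extreme value approximations under weak dependence can be found in [Ber64, BHJ92]. Our proof instead uses Gaussian interpolation and the symmetry of the Hessian of an invariant function.

## 2. Methodology

Consider $y=X\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$, known $\sigma$, and deterministic columns of length $\sqrt n$. We divide $y$ by $\sigma$, divide the columns by $\sqrt n$, and put $\theta=\sqrt n\beta/\sigma$. This gives the experiment
$$\mathcal E_X:\qquad y=X\theta+\varepsilon,\quad \varepsilon\sim\mathcal N(0,I_n),\quad \|x_j\|_2=1. \tag{1}$$
We compare it with the sequence model
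$$\mathcal S:\qquad Y=\theta+\xi,\quad \xi\sim\mathcal N(0,I_p). \tag{2}$$
In both, $\theta\in\Theta_s=\{\theta:\|\theta\|_0\le s\}$ with $s\ge1$. The nonzero coefficients may have any size. Limits are taken as $n\to\infty$, and throughout
$$n^{1+2\alpha}\le p\le n^{C_0} \tag{3}$$
for fixed $0<\alpha\le1/40$ and $C_0<\infty$.

We write $G=X^TX$, $S=\operatorname{supp}(\theta)$, $\|\cdot\|$ for the spectral norm, and $\bar\Phi=1-\Phi$. The ordered absolute values of a vector $u$ are $|u|_{(1)}\ge|u|_{(2)}\ge\cdots$. For a fixed $e_0>0$, put
$$\kappa=n^{-1/2},\quad \lambda=(1+e_0)\sqrt{2\log p},\quad N=\lceil n^{1+\alpha}\rceil,\quad t_i=\bar\Phi^{-1}(i/(2p)).$$
The function $\psi$ truncates each coordinate to $[-\lambda,\lambda]$. Both $a\lessapprox b$ and $a=O^*(b)$ mean that $|a|\le b(\log p)^C$ for a constant $C$.

### 2.1. Invariant problems

Let $\mathcal W$ be the group of signed permutations of $p$ coordinates. A decision problem is *invariant* if $\mathcal W$ preserves its parameter set, acts on its actions, and $L(g\theta,ga)=L(\theta,a)$ for all $g\in\mathcal W$. Losses take values in $[0,1]$, and rules may be randomized.

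In the *relabelled experiment* $\bar{\mathcal E}_X$, one observes $(g,Xg\theta+\varepsilon)$ with $g$ uniform on $\mathcal W$. For an invariant loss, a rule $d(y)$ in (1) gives the rule $g^{-1}d(y)$ in $\bar{\mathcal E}_X$. Its risk at $\theta$ is the average risk of $d$ over the orbit of $\theta$. Conversely, a rule $\bar d(g,y)$ gives the randomized rule $g\bar d(g,y)$ in (1), with the same orbit averages. Thus $\mathcal E_X$ and $\bar{\mathcal E}_X$ have equal Bayes risks whenever the loss and the prior are invariant.

The deficiency of $(P_\theta)$ relative to $(Q_\theta)$ is $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV}$, where $K$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Every risk function in either experiment can be matched in the other to within $\Delta$.

### 2.2. The LDPE and its posterior

We use the LDPE with score vectors $x_j$ and a Lasso initial estimator:
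$$Y=\hat\theta+X^T(y-X\hat\theta),\qquad \hat\theta\in\arg\min_b\{\|y-Xb\|_2^2/2+\lambda\|b\|_1\}. \tag{4}$$
The Karush–Kuhn–Tucker (KKT) conditions say that $\hat\theta=Y-\psi(Y)$. We use the same letter in (2) and (4) because the two vectors are processed in the same way.

Let $k_\lambda(b)=\exp(-\int_0^b\psi)$, which equals $e^{-b^2/2}$ on $[-\lambda,\lambda]$. For a prior $\pi$, define
$$q_Y(d\theta)\ \propto\ \prod_{j\le p}k_\lambda(Y_j-\theta_j)\,\pi(d\theta). \tag{5}$$
Apart from its far tails, this is the posterior of the sequence model.

### 2.3. A rank correction

Correlation acts on a large histogram mainly as a random change of scale [Efr07]. We mask this effect and standardize the small observations.

Let $M=\min\{(\sqrt n/(s\log p))^{1/4},\log n\}$. Let $R=1+M\kappa W$, where $W$ has a fixed smooth density supported in $[-1,1]$. With independent standard Gaussian vectors $\zeta$ and $\zeta'$, set
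$$\begin{aligned}
U&=Y+(R-1)\psi(Y)+R\sqrt\kappa\,\zeta,\\
V_j&=\begin{cases}U_j,&\text{if }|U_j|=|U|_{(i)}\text{ with }i\le N,\\ \operatorname{sgn}(U_j)\,t_i,&\text{if }|U_j|=|U|_{(i)}\text{ with }i>N,\end{cases}\\
Z&=V+\sqrt\kappa\,\zeta'.
\end{aligned}\tag{6}$$
The randomized map $Y\mapsto Z$ is equivariant under $\mathcal W$ and does not involve $X$.

## 3. Theoretical Results

We first state the equivalence and then a version valid at every coefficient vector. We next allow strong correlations and show that neither the sparsity condition nor invariance can be removed. All proofs are in the Appendix.

### 3.1. Asymptotic equivalence, deterministic design

The design conditions are
$$\max_{j\ne k}|G_{jk}|\le\mu:=C_0\sqrt{(\log p)/n}, \tag{D1}$$
$$\|G\|\le C_0\,p/n. \tag{D2}$$
Condition (D1) is the bias factor bound of [ZZ14] for the scores in (4). Since $\|G\|\ge p/n$ for every design, (D2) asks for the smallest possible order.

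**Theorem 1.** *Suppose (D1) and (D2) hold. Then $\Delta(\bar{\mathcal E}_X,\mathcal S)\to0$ if and only if*
$$s\log p=o(\sqrt n). \tag{7}$$
*Under (7), uniformly over invariant priors $\pi$ on $\Theta_s$, the posterior in (1) satisfies*
$$\mathsf E\,\|\pi(\cdot\mid y)-q_Y\|_{TV}\to0. \tag{8}$$

Thus the Bayes risks in (1) and (2) differ by $o(1)$, uniformly over invariant losses and priors. By (8), one attains this risk by computing the LDPE and treating (5) as the posterior.

### 3.2. Uniform approximation and minimax risks

To pass from orbit averages to every $\theta$, we add a restricted isometry condition:
$$\max_{|A|\le2s}\|G_{AA}-I\|\le C_0\,n^{-1/4}. \tag{D3}$$

**Theorem 2.** *Suppose (D1)–(D3) and (7) hold. There is an equivariant Markov kernel, not depending on $X$, that turns the LDPE into a vector $Y^*$ with*
$$\sup_{\theta\in\Theta_s}\ \sup_f\ \big|\mathsf E_\theta f(\theta,Y^*)-\mathsf Ef(\theta,\theta+\xi)\big|\to0. \tag{9}$$
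*Here $f$ ranges over measurable functions with values in $[0,1]$ such that $f(g\theta,gz)=f(\theta,z)$ for all $g\in\mathcal W$. Moreover, the minimax risks in (1) and (2) differ by $o(1)$, uniformly over invariant problems with parameter set contained in $\Theta_s$.*

**Remark 1.** No continuity is required of $f$, so the theorem applies inside critical windows. For example, let $s\to\infty$ and suppose exactly $s$ coefficients are nonzero, each with
$$|\beta_j|\ge\sigma\big\{\sqrt{2\log(p/s)}+b\big\}/\sqrt n .$$
In the sequence model, the minimax sum of the false discovery and false negative rates tends to $\bar\Phi(b)$ [ACR24]. The same limit therefore holds for every design in Theorem 2.

### 3.3. Correlated designs

Suppose that some pairs of variables are declared *neighbors*, each variable having at most $n^2$ of them. A similar class of designs appears in [ACP11].

**Theorem 3.** *For each $0<\rho<1$, there are $e_0>0$ and $K<\infty$ with the following property. Suppose that $p\ge n^K$, that (D2) holds, that $|G_{jk}|\le\rho$ for neighbors, and that $|G_{jk}|\le\mu$ for all other pairs $j\ne k$. Then all conclusions of Theorem 1 hold.*

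**Remark 2.** The limit has independent errors of variance $\sigma^2/n$ on the scale of $\beta$. The usual inflation factors $(\Sigma^{-1})_{jj}$ do not appear. They protect against supports that contain neighbors, and such supports form a vanishing fraction of each orbit.

### 3.4. Necessity of sparsity and invariance

**Proposition 1.** *Let $X$ be any design with unit columns.*

*(i) If $s\log p\ge c\sqrt n$ for some $c>0$, then $\liminf\Delta(\bar{\mathcal E}_X,\mathcal S)>0$.*

*(ii) For every $s\ge1$, $\liminf\Delta(\mathcal E_X,\mathcal S)\ge1/2$.*

### 3.5. Order statistics of a weakly correlated Gaussian vector

The null coordinates of the LDPE are, with high probability, those of a conditionally Gaussian vector whose mean $c$ and covariance $\Gamma$ satisfy
$$\|c\|_\infty^2+\max_{j,k}|\Gamma_{jk}-I_{jk}|\lessapprox\kappa,\qquad \|\Gamma\|\le Cp/n,\qquad \|c\|_2^2+\sum_j|\Gamma_{jj}-1|\le Cp\kappa. \tag{10}$$
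The matrix $\Gamma$ may be singular.

**Proposition 2.** *Suppose (10) holds. Let $u\sim\mathcal N(c,\Gamma+\kappa I)$ and $u^0\sim\mathcal N(0,(1+\kappa)I)$.*

*(i) $\max_{i\ge N/2}\big||u|_{(i)}-t_i\big|=O_P(\lambda\kappa)$.*

*(ii) Let $R=1+M\kappa W$ be independent of $u$ and $u^0$, with $M\to\infty$ and $M\le\log n$. Then the total variation distance between the laws of $(R|u|_{(i)})_{i\le N}$ and $(R|u^0|_{(i)})_{i\le N}$ tends to zero.*

### 3.6. Checking conditions

Conditions (D1) and (D2) can be computed from $X$. For an explicit example, index the rows by $x\in\mathbb F_n$ with $n=2^m$, and take all columns
$$n^{-1/2}(-1)^{\operatorname{Tr}(a_1x+a_2x^3+\cdots+a_kx^{2k-1})},\qquad a_1,\dots,a_k\in\mathbb F_n,$$
for fixed $k\ge2$. These $p=n^k$ columns form a union of orthonormal bases, so $\|G\|=p/n$. Weil's bound gives correlations of at most $(2k-2)/\sqrt n$.

With probability tending to one, $n$ randomly chosen rows of a Hadamard matrix also satisfy (D1) and (D2). Column-standardized matrices with independent, identically distributed, centered sub-Gaussian entries satisfy (D1)–(D3) under (7); see [FR13, Chapter 9].

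Finally, consider Gaussian rows whose covariance $\Sigma$ has unit diagonal and eigenvalues in $[c_*,c^*]$. Declare $j$ and $k$ neighbors when $|\Sigma_{jk}|>\kappa$. If $p\ge n^K$, Theorem 3 applies to the realized design with probability tending to one, with $\rho=1-c_*/2$. No sparsity of $\Sigma^{-1}$ is needed.

## 4. Discussion

We have shown that the LDPE reduces deterministic-design regression to a sequence model for invariant problems. The threshold has a simple source. The noise coordinates share a random scale of relative size $n^{-1/2}$. A change of this size alters the log-likelihood of $s$ coefficients near the noise threshold by about $s(\log p)/\sqrt n$.

Our results assume exact sparsity, Gaussian noise of known variance, and polynomial growth of $p$. The last randomization in Theorem 2 comes from a minimax theorem, whereas (4)–(6) are explicit. We have not determined the best $K$ in Theorem 3, nor the limit experiment for strongly correlated designs with smaller $p$.

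## 5. Appendix

All statements are proved along arbitrary sequences of designs, priors and test functions, which gives the asserted uniformity. A term is *negligible* if it is $O(p^{-C})$ for every $C$.

We use the following expansion repeatedly. Let $z\sim\mathcal N(c,I+D)$ in a fixed dimension, with $\|c\|_2^2+\|D\|\lessapprox\kappa$. For fixed $d$ and $\|b\|_\infty\le2\log p$, its density at $b$ is
$$\phi(b)\Big\{\sum_{|\nu|<d}\frac{\mathsf EH_\nu(z)}{\nu!}H_\nu(b)+O^*(\kappa^{d/2})\Big\},\qquad \mathsf EH_\nu(z)=O^*(\kappa^{|\nu|/2}). \tag{11}$$
Here $\phi$ is the standard Gaussian density and $H_\nu$ are the Hermite polynomials. This is Taylor's formula in $a$ for the density of $\mathcal N(ac,I+a^2D)$, evaluated at $a=1$.

**Proof of Proposition 2 (i).** We remove the second Hermite component, as in [DT89]. For an interval $J$ with $q_J=P(|\xi_1|\in J)\ge1/p$, let
$$\chi_J(b)=1\{|b|\in J\}-q_J-h_JH_2(b),$$
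where $h_J=O^*(q_J)$ makes $\chi_J$ orthogonal to $H_2$. Being even, $\chi_J$ is orthogonal to all polynomials of degree at most three. Thus (11) with $d=8$ gives $\mathsf E\chi_J(u_j)\chi_J(u_k)=O^*(q_J^2\kappa^4)$ for $j\ne k$, and
$$\mathsf E\Big\{\sum_j\chi_J(u_j)\Big\}^2\lessapprox pq_J(1+pq_J\kappa^4). \tag{12}$$

Put $D_i=\sum_j\chi_{(t_i,\infty)}(u_j)$. Since $\chi_J$ is additive in $J$, (12) and the Rademacher–Menshov dyadic decomposition give
$$\mathsf E\max_{i\le m}D_i^2\lessapprox m(1+m\kappa^4).$$
Summing over dyadic $m$ yields $\max_{i\ge N/4}|D_i|/i=o_P(\kappa)$.

By (10), $p^{-1}\sum_jH_2(u_j)$ has mean $O(\kappa)$ and variance $O(1/n)$. Hence, uniformly in $i\ge N/4$,
$$\#\{j:|u_j|>t_i\}=i+t_i\phi(t_i)\sum_jH_2(u_j)+D_i=i\{1+O_P((1+t_i^2)\kappa)\}.$$
Since $\phi(t)/\bar\Phi(t)\asymp1+t$ for $t\ge0$, inversion proves (i). $\square$

**Proof of Proposition 2 (ii).**

*Step 1: the test function.* Let $f_0\in[0,1]$ be a function of the $N$ largest absolute values. By (i), raising every absolute value to at least $t_{2N}$ changes $f_0(Ru)$ and $f_0(Ru^0)$ with probability $o(1)$. We include this operation in $f_0$ and put $f(b)=\mathsf Ef_0(Rb)$.

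The function $f$ is $\mathcal W$-invariant. It depends only on the numbers $|b_j|\vee t$, where $t=t_{2N}/(1+M\kappa)$. Differentiating the density of $R$ gives
$$|\partial_\varrho^if(\varrho b)|\le C(M\kappa)^{-i},\qquad i=1,2,\quad 1/2\le\varrho\le2. \tag{13}$$
We must show that $\mathsf Ef(u)-\mathsf Ef(u^0)\to0$.

*Step 2: interpolation.* Let $A$ be the off-diagonal part of $\Gamma$. For $0\le\tau\le1$, let $u_\tau\sim\mathcal N(c,\Sigma_\tau)$, where
$$\Sigma_\tau=\Gamma-\tau A+\kappa I\succeq(\kappa+\tau)I/2.$$
Fix $\tau$. Put $v^2=(\kappa+\tau)n^{-2\alpha}$, $F(b)=\mathsf Ef(b+v\zeta)$ and $z\sim\mathcal N(c,\Sigma_\tau-v^2I)$. Gaussian interpolation gives
$$\frac d{d\tau}\mathsf Ef(u_\tau)=-\frac12\,\mathsf E\sum_{j\ne k}A_{jk}\partial_{jk}F(z).$$

Let $\varsigma^2=1-v^2$, so that (11) applies to the marginals of $z/\varsigma$. Put $B_{jk}=\mathsf Ez_jz_k/\varsigma^2$ for $j\neq k$, $B_{jj}=0$, and
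$$\gamma=\frac1{p(p-1)}\sum_{j\ne k}A_{jk}B_{jk}.$$
By (10), $\|A\|\le Cp/n$ and $\|A\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le Cp^2/n$. Therefore $|\gamma|\le C/n$. The derivative equals $-(I_1+I_2)/2$, where
$$I_1=\frac\gamma{\varsigma^2}\mathsf E\sum_{j\ne k}z_jz_k\partial_{jk}F(z),\qquad I_2=\mathsf E\sum_{j\ne k}\Big(A_{jk}-\frac{\gamma z_jz_k}{\varsigma^2}\Big)\partial_{jk}F(z).$$

*Step 3: the scale term.* Let $\Psi(\varrho,\omega)=\mathsf Ef(\varrho(z+\sqrt\omega\zeta))$. Then
$$\mathsf E\sum_{j,k}z_jz_k\partial_{jk}F(z)=\frac{d^2}{d\varrho^2}\Psi(\varrho,v^2/\varrho^2)\Big|_{\varrho=1}. \tag{14}$$
Write $z=m+\sqrt{\omega_0}\zeta'$ with independent Gaussian terms and $\omega_0=n^\alpha v^2$, and condition on $m$. Up to negligible errors, only coordinates with $|m_j|\ge t-2\sqrt{\omega_0}\log p$ affect $f$ and its scale derivatives. Their number $N'$ has expectation $O(N)$.

For $l\le2$, the $l$-th derivative in $\omega$ of the $\mathcal N(0,(\omega_0+\omega)I_{N'})$ density has $L_1$ norm at most $C(\sqrt{N'}/\omega_0)^l$. Together with (13), this bounds (14) in absolute value by $C\{(M\kappa)^{-2}+Nn^{-2\alpha}\}$.

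The diagonal terms in (14) total $O^*(v^{-2}\sqrt N)$, by Cauchy–Schwarz and $\partial_{jj}F(b)=v^{-2}\mathsf Ef(b+v\zeta)(\zeta_j^2-1)$. Therefore
$$|I_1|\le C(M^{-2}+n^{-\alpha})+O^*(v^{-2}n^{-1/4}). \tag{15}$$

*Step 4: rounding.* We now create exact ties among the coordinates, using discrete Gaussian rounding as in [Pei10]. Write $z=m+v\zeta'$ and put $w=v/\log p$. Let $\phi_v$ be the $\mathcal N(0,v^2)$ density. Given $m$, draw independent $z'_j\in w(\mathbb Z+1/2)$ with probabilities proportional to $\phi_v(z'_j-m_j)$.

Take a polynomial of bounded degree times a Gaussian density of variance at least $v^2/2$. By Poisson summation, its integral and its Riemann sum of mesh $w$ differ by terms carrying the factor $e^{-\pi^2\log^2p}$. This has two consequences.

- The probability mass function of any $k$ coordinates of $z'$ is $w^k$ times the corresponding density of $z$, with negligible relative error.
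- Replacing $z$ by $z'$ changes $I_2$ negligibly. Indeed, write $F(z)=\int f(b)\prod_j\phi_v(b_j-z_j)\,db$ and differentiate. For fixed $b$ and $m$, the integrand in each $z_j$ is a polynomial times a Gaussian density of variance $v^2/2$.

Call the positive grid points $a_l\in[t-v\log p,\log p]$ *active*. Coordinates whose absolute value is not active contribute negligibly. The number of active points is $L\lessapprox n^{1/4+\alpha}$. Put $\epsilon_j=\operatorname{sgn}z'_j$, $b_l=a_l/\varsigma$, and
$$N_l=\#\{j:|z'_j|=a_l\},\qquad T_{ll'}=\sum_{j\ne k:\ |z'_j|=a_l,\ |z'_k|=a_{l'}}(A_{jk}\epsilon_j\epsilon_k-\gamma b_lb_{l'}).$$

Because $F$ is invariant, $\epsilon_j\epsilon_k\partial_{jk}F(z')$ has the same value for all pairs in the sum defining $T_{ll'}$. If there are any such pairs, there are at least $N_lN_{l'}/2$. Also, Bessel's inequality and $\partial_{jk}F(b)=v^{-2}\mathsf Ef(b+v\zeta)\zeta_j\zeta_k$ give $\sum_{j\ne k}(\partial_{jk}F)^2\le2v^{-4}$. By Cauchy–Schwarz, up to a negligible error,
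$$|I_2|\le2v^{-2}\,\mathsf E\Omega,\qquad \Omega^2=\sum_{l,l'}\frac{T_{ll'}^2}{N_lN_{l'}}\quad(0/0=0). \tag{16}$$

*Step 5: moments.* Let $n_l=2pw\phi(b_l)/\varsigma$. Then $\mathsf EN_l=n_l(1+o(1))$ and $\sum_ln_l=O(N)$. We claim that
$$\mathsf ET_{ll'}^2\lessapprox n_ln_{l'}\{\kappa^2+(n_l+n_{l'})\kappa^3+n_ln_{l'}\kappa^5\}. \tag{17}$$

Expand the square and apply (11). Terms with two distinct indices give the first part of (17). In a term with three distinct indices, either a factor $\gamma$ occurs, or two unpaired signs remain and supply a factor $O^*(\kappa)$. These terms give the second part.

For distinct $j,k,j',k'$, (11) and Isserlis' formula show that the term is $p^{-4}n_l^2n_{l'}^2$ times
$$\begin{aligned}b_l^2b_{l'}^2\big\{&(A_{jk}B_{jk}-\gamma)(A_{j'k'}B_{j'k'}-\gamma)\\&+A_{jk}A_{j'k'}\big(B_{jj'}B_{kk'}+B_{jk'}B_{kj'}-2c_jc_kc_{j'}c_{k'}/\varsigma^4\big)\big\}+O^*(\kappa^5).\end{aligned}$$
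Sum the expression in braces over all $j\ne k$ and $j'\ne k'$. The first product sums to zero by the choice of $\gamma$. The rest sums to
$$2\operatorname{tr}(ABAB)-2(c^TAc)^2/\varsigma^4=O^*(\|A\|^2p^2\kappa^2)=O^*(p^4\kappa^6).$$
Removing the terms with repeated indices costs $O^*(p^3\kappa^4)$. This proves (17).

We next control the denominators. For a fixed number of distinct indices, (11) shows that the probability that all have $|z'_j|=a_l$ is the product of the marginal probabilities times $1+O^*(\kappa^2)$. Comparing factorial moments with those of a sum of independent indicators gives, for $k=\lceil1/\alpha\rceil$ and $n_l\ge1$,
$$\mathsf E(N_l-\mathsf EN_l)^{2k}\lessapprox n_l^k+\kappa^2n_l^{2k}.$$
The same comparison gives $(\mathsf EN_l^k)^{1/k}\le C(n_l+1)$ for all $l$.

Let $\mathcal B$ be the event that $N_l<n_l/2$ for some $l$ with $n_l\ge n^\alpha$. Then $P(\mathcal B)\lessapprox L\kappa^2$. Since $\Omega\lessapprox\kappa\sum_lN_l$ always, Hölder's inequality gives
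$$\mathsf E\Omega1_{\mathcal B}\lessapprox\kappa N(L\kappa^2)^{1-1/k}\lessapprox n^{-1/4+3\alpha}.$$
Outside $\mathcal B$, every nonzero $N_l$ is at least $n^{-\alpha}(n_l\vee1)$. By (17),
$$\mathsf E\Omega^21_{\mathcal B^c}\lessapprox n^{2\alpha}(L^2\kappa^2+LN\kappa^3+N^2\kappa^5)\lessapprox n^{-1/4+4\alpha}.$$
Finally, $\int_0^1v^{-2}d\tau\lessapprox n^{2\alpha}$. Thus (15) and (16) yield
$$|\mathsf Ef(u)-\mathsf Ef(u_1)|\le C(M^{-2}+n^{-\alpha})+O^*(n^{-1/8+4\alpha})\to0,$$
where $u_1$ denotes the endpoint $\tau=1$ of the interpolation.

*Step 6: independent coordinates.* The coordinates of $u_1$ are independent. Their average second moment is $\sigma_*^2=1+O(\kappa)$. Replace each coordinate by its absolute value if that lies in $(t,\log p]$, and by $t$ otherwise. This changes $\mathsf Ef$ negligibly.

Let $P_j$ be the resulting laws, $\bar P$ their average, and $P_*$ the corresponding law for $\mathcal N(0,\sigma_*^2)$. By (11),
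$$\chi^2(P_j,\bar P)\lessapprox\kappa^2N/p,\qquad \chi^2(\bar P,P_*)\lessapprox\kappa^4N/p.$$
Hence $\|\bar P^{\otimes p}-P_*^{\otimes p}\|_{TV}\to0$.

Since $f$ is symmetric, we may permute the coordinates at random. The $\chi^2$ divergence of this mixture from $\bar P^{\otimes p}$ is $\mathsf E\prod_j(1+K_{j\varpi(j)})-1$; compare [HN24]. Here $\varpi$ is a uniform permutation and
$$K_{jk}=\int\Big(\frac{dP_j}{d\bar P}-1\Big)\Big(\frac{dP_k}{d\bar P}-1\Big)d\bar P=O^*(\kappa^2N/p).$$
The rows of this matrix sum to zero. The Azuma–Hoeffding inequality for permutations gives
$$\mathsf E\exp\sum_jK_{j\varpi(j)}\le\exp(Cp\max_{j,k}K_{jk}^2)\to1.$$
Therefore $\mathsf Ef(u_1)=\mathsf Ef(\sigma_*\xi)+o(1)$. By (13), $\mathsf Ef(\sigma_*\xi)-\mathsf Ef(u^0)=O(1/M)$. $\square$

The next three lemmas assume (D1), (D2) and (7). In *setting A*, $\theta$ is drawn from an invariant prior. In *setting B*, $\theta$ is fixed and (D3) also holds.

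**Lemma 1.** *In either setting, there are a vector $Y^o$ with $P(Y=Y^o)\to1$ and a random set $T\supseteq S$ with $|T|\le2s$ such that the following hold.*

*(a) $(\theta,Y^o_T-\theta_T)$ is within $o(1)$ in total variation of $\theta$ paired with independent standard Gaussian variables. Here the coordinates in $S$ are listed first.*

*(b) Given $(\theta,T,Y_T^o)$, the vector $Y^o_{T^c}$ is Gaussian with variances at most one. With probability tending to one, its mean and covariance satisfy (10).*

**Proof.** We use the primal–dual witness construction of [Wai09]. Put $Q=G_{SS}-I$, so that $\|Q\|_F\le s\mu\to0$. The map $b\mapsto b+Q(b-\psi(b))$ is then a piecewise linear bijection. Let $Y_S^o$ be the preimage of $X_S^Ty$, and put
$$r=\psi(Y_S^o),\quad \hat\theta^o=Y_S^o-r,\quad h=\theta_S-\hat\theta^o,\quad Y^o_{S^c}=X_{S^c}^T(y-X_S\hat\theta^o).$$
Then $\hat\theta^o$ is the Lasso restricted to $S$. If $\|Y^o_{S^c}\|_\infty<\lambda$, it is the unique Lasso solution and $Y=Y^o$.

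We have $X_S^T\varepsilon=r-G_{SS}h$ and $Y_S^o-\theta_S=r-h$. Since $Q$ has zero diagonal, both $\det G_{SS}$ and the Jacobian of the bijection are $1+O(\|Q\|_F^2)$. The density of $Y_S^o$ relative to $\mathcal N(\theta_S,I)$ is therefore
$$(1+o(1))\exp\big\{(r^TQr-h^TQh-r^TQG_{SS}^{-1}Qr)/2\big\}, \tag{18}$$
with a uniform $o(1)$. Let $P_S$ be the projection onto the span of $X_S$. The residual equals $X_SG_{SS}^{-1}r+P_S^\perp\varepsilon$. Thus, given $(\theta,Y_S^o)$,
$$Y^o_{S^c}\sim\mathcal N(c,\Gamma),\qquad c=G_{S^cS}G_{SS}^{-1}r,\qquad \Gamma=X_{S^c}^TP_S^\perp X_{S^c}.$$
These satisfy
$$\|\Gamma\|\le\|G\|,\quad |\Gamma_{jk}-G_{jk}|\le2s\mu^2,\quad \sum_j|\Gamma_{jj}-1|\le s\|G\|,\quad \|c\|_2^2\le2s\lambda^2\|G\|.$$
This gives all of (10) except the bound on $\|c\|_\infty$.

We now show that (18) tends to one in probability under the law $Y_S^o=\theta_S+\xi_S$. Under this law, $r=h+\xi_S$ and $|h_j|\le\lambda+|\xi_j|$. Scheffé's lemma then gives the total variation approximation on $S$.

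In setting A, take $T=S$. Given $S$, the pairs $(r_j,h_j)$ carry independent symmetric signs. Moreover, $\mathsf E\|Q\|_F^2\le Cs^2/n$ by (D2). Hence
$$\mathsf E(r^TQr)^2+\mathsf E(h^TQh)^2+\mathsf E\|Qr\|_2^2\le Cs^2\lambda^4/n\to0. \tag{19}$$
Hoeffding's inequality over the signs gives $\|c\|_\infty\lessapprox\mu\sqrt s$ with probability tending to one, as required.

In setting B, the exponent in (18) is $\xi_S^TQh+\xi_S^TQ\xi_S/2+O(s\lambda^2\kappa)$. Each $h_j$ is a 1-Lipschitz function of $\xi_j$. Gaussian integration by parts and (D3) give
$$\mathsf E(\xi_S^TQh)^2\le\mathsf E\|Qh\|_2^2+\|Q\|_F^2\le Cs\lambda^2\kappa\to0.$$
Also $\mathsf E(\xi_S^TQ\xi_S)^2=2\|Q\|_F^2\to0$.

Let $J$ index the $s$ largest $|c_j|$, and take $T=S\cup J$. By (D3),
$$\|c_J\|_2^2+\|\Gamma_{JJ}-I\|_F^2\le Cs\lambda^2\kappa\to0.$$
This proves (a), and shows that $c_j^2\le C\lambda^2\kappa$ outside $J$. Conditioning further on $Y_J^o$ replaces $P_S$ by $P_T$ in $\Gamma$ and adds $x_j^T(P_T-P_S)\varepsilon$ to $c_j$. Given $Y_S^o$, these additions are centered Gaussian variables. Their variances are at most $4s\mu^2$ and sum to at most $s\|G\|$. This proves (b).

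In both settings, (a) and (b) imply
$$P(\|Y^o-\theta\|_\infty\le\lambda-2)\to1. \tag{20}$$
In particular, $P(Y=Y^o)\to1$. $\square$

**Lemma 2.** *In either setting, $\mathsf Ef(\theta,Z)$ differs by $o(1)$ between (1) and (2), uniformly over the invariant functions $f$ in (9). In both models, with probability tending to one,*
$$\|V-U\|_\infty\le CM\lambda\kappa. \tag{21}$$

**Proof.** Replace $Y$ by $Y^o$. Given $(Y,R)$, replacing $U_T$ by $Y_T+\sqrt\kappa\zeta_T$ costs $O(M\lambda\sqrt{s\kappa})=o(1)$ in total variation. After this replacement, on the event in (20), $R$ enters only through $U_{T^c}=R(Y_{T^c}+\sqrt\kappa\zeta_{T^c})$.

Apply Proposition 2 conditionally to the coordinates outside $T$. Omitting $T$ changes the relevant quantiles by $O(s/p)$, and restoring it shifts ranks by at most $2s$. Since $t_i-t_{i+1}\le C/i$, part (i) gives (21). The same argument applies in (2).

Denote the sequence-model vectors by $\tilde U$ and $\tilde V$. Signed permutations of null coordinates do not affect $f$. By Lemma 1 and Proposition 2 (ii), we can therefore couple the models so that, with probability tending to one:

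- $U_T=\tilde U_T$;
- the $N$ largest absolute values outside $T$ agree;
- (21) holds in both models.

On this event, $|V|$ and $|\tilde V|$ are the same multiset, and $\|V_T-\tilde V_T\|_\infty\le CM\lambda\kappa$.

Now sort the absolute values outside $T$. The two lists are obtained by deleting $|T|$ entries from one common list, and the deletions differ only at ranks above $N$. Their $\ell_\infty$ distance is thus at most $Cs/N$. Their $\ell_1$ distance is the integral of the absolute difference of their counting functions. This equals the corresponding integral for the deleted entries, which is at most $CsM\lambda\kappa$.

After a signed permutation of $T^c$, it follows that
$$\|V-\tilde V\|_2^2\le CsM^2\lambda^2\kappa^2+Cs^2M\lambda\kappa/N=o(\kappa).$$
Adding $\sqrt\kappa\zeta'$ turns this into a total variation distance of $o(1)$. $\square$

**Lemma 3.** *In setting A, in both (1) and (2), the expected total variation distances among the true posterior, $q_Y$ and $q_Z$ tend to zero.*

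**Proof.** Up to a factor not depending on $\theta$, the weight in (5) is $e^{\ell_\theta(Y)}$, where
$$\ell_\theta(b)=\sum_{j\in S}\log\{k_\lambda(b_j-\theta_j)/k_\lambda(b_j)\}.$$
Each summand has first derivative bounded by $2\lambda$ and second derivative bounded by one. A change of size $CM\lambda\kappa$ in the maximum norm therefore alters every $\ell_\theta$ by $O(sM\lambda^2\kappa)=o(1)$.

Adding independent Gaussian noise of variance $O(\kappa)$ alters $\ell_\theta$ by a variable $D_\theta$. Its mean is $O(s\kappa)$, so Gaussian concentration gives $\mathsf E|e^{D_\theta}-1|\le C\lambda\sqrt{s\kappa}$, uniformly in $\theta$ and $b$. Tilting a probability $q$ by $e^{D_\theta}$ moves it by at most $\int|e^{D_\theta}-1|\,dq$. By (6) and (21), $\mathsf E\|q_Y-q_Z\|_{TV}\to0$ in both models.

In (2), $q_Y$ would be the exact posterior if the noise density were proportional to $\prod_jk_\lambda$. That density is within $O(pe^{-\lambda^2/2})=o(1)$ of the Gaussian in total variation. This proves the lemma for (2).

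For (1), let $\mathcal A=\{\|Y-\theta\|_\infty\le\lambda\}$. On $\mathcal A$, the KKT conditions force $\hat\theta$ to be supported in $S$, so $Y=Y^o$. Expanding squares gives, on $\mathcal A$,
$$\|y-X\theta\|_2^2=\|Y-\theta\|_2^2+h^TQh+C(y).$$
Thus $q_Y(\cdot\mid\mathcal A)$ is the true posterior tilted by $\Lambda=1_{\mathcal A}e^{h^TQh/2}$. It suffices to prove
$$\mathsf Eq_Y(\mathcal A)\to1,\qquad \mathsf E|\Lambda-1|\to0. \tag{22}$$

The function $q_Z\{\theta:\|Z-\theta\|_\infty\le\lambda-1\}$ is an invariant function of $Z$. Its expectation tends to one in (2), and hence in (1) by Lemma 2. Since $\|Z-Y\|_\infty=o_P(1)$, the first part of (22) follows.

By Lemma 1, (19) and (20), $\Lambda\to1$ in probability. It remains to show that $\limsup\mathsf E\Lambda\le1$. By (18),
$$\mathsf E\Lambda\le(1+o(1))\,\mathsf Ee^{\Xi},\qquad \Xi=r^TQr/2,$$
where the last expectation is under the sequence model.

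Condition on the unordered magnitudes $r_i\le\lambda$. Their locations $J_i$ are sampled without replacement, and their signs $\epsilon_i$ are independent and uniform. We have
$$\Xi=\sum_i\epsilon_ir_i\,x_{J_i}^Tv_i,\qquad v_i=\sum_{l<i}\epsilon_lr_lx_{J_l},\qquad \|v_i\|_2^2\le2s\lambda^2.$$
By (D2), the average of $(\lambda x_j^Tv_i)^2$ over unused indices $j$ is at most $Cs\lambda^4/n$. Let $m_i$ be the maximum of $\lambda|x_j^Tv_i|$ over these indices. Then $m_i\le s\mu\lambda^2=o(\log n)$.

Successive conditioning, with $\cosh b\le1+b^2e^{|b|}$, gives
$$\mathsf E\big[e^\Xi;\ \max_im_i\le1\big]\le e^{Cs^2\lambda^4/n}\to1,\qquad \mathsf Ee^{2\Xi}\le\exp(n^{o(1)}).$$
Hoeffding's inequality gives, for large $n$,
$$P(\max_im_i>1)\le2ps\exp\{-1/(2s\mu^2\lambda^4)\}\le e^{-n^{1/3}}.$$
Cauchy–Schwarz now shows that $\limsup\mathsf Ee^\Xi\le1$. $\square$

**Proof of Theorem 1.** Necessity follows from Proposition 1 (i) along a subsequence. Assume (7). Then (8) is part of Lemma 3.

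In $\bar{\mathcal E}_X$, compute $Z$ from the response and put $\bar Z=g^{-1}Z$. For fixed $\theta$ and a measurable set $D$, the function
$$f(\theta',z)=P(g^{-1}z\in D\mid g\theta=\theta')$$
is invariant on the orbit of $\theta$. Apply Lemma 2 with the uniform prior on this orbit. It shows that the law of $\bar Z$ is within $o(1)$ of the law of $Z$ in (2), uniformly in $\theta$. It remains to show that each experiment can be recovered approximately from its statistic.

We use the minimax form of Le Cam's randomization theorem [Tor91, Chapter 6]. For dominated experiments on Polish sample spaces, the deficiency equals
$$\sup_\pi\inf_K\int\|KP_\theta-Q_\theta\|_{TV}\,\pi(d\theta), \tag{23}$$
where the supremum is over finitely supported priors.

The group acts equivariantly on all the experiments involved. On $\bar{\mathcal E}_X$, an element $g_0$ acts by $(g,y)\mapsto(gg_0^{-1},y)$. The infimum in (23) is thus a concave, invariant function of $\pi$, and it suffices to consider invariant priors.

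For such a prior, take $K$ to be the conditional law of the data given $\bar Z$ under the prior mixture. The integral in (23) is then at most
$$\mathsf E\|\pi(\cdot\mid g,y)-\pi(\cdot\mid\bar Z)\|_{TV}\le2\,\mathsf E\|\pi(\cdot\mid g,y)-q_{\bar Z}\|_{TV}.$$
Since $g\theta$ has law $\pi$ and is independent of $g$, this tends to zero by Lemma 3. The same argument recovers (2) from $Z$. $\square$

**Proof of Theorem 2.** The preceding proof gives a kernel $K$ that recovers (2) from its statistic $Z$, with uniformly vanishing error. This kernel does not involve $X$, and averaging over $\mathcal W$ makes it equivariant. In (1), draw $Y^*$ from $K(Z,\cdot)$. If $f$ is invariant, so is $(\theta,z)\mapsto\int f(\theta,b)K(z,db)$. Lemma 2 in setting B gives (9).

Now take a nearly minimax rule in (2) and average it over $\mathcal W$. Its expected loss given the data is an invariant function. By (9), applying it to $Y^*$ changes its risk by $o(1)$ at every $\theta$.

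Conversely, the maximum risk of a rule in (1) is at least its largest orbit-averaged risk. By Section 2.1 and Theorem 1, this is at least the minimax risk in (2), less $o(1)$. $\square$

**Proof of Theorem 3.** Choose $e_0>0$ so that
$$\rho(1+e_0)<1-3e_0,\qquad 2(1-e_0)^2/(1+\rho)>1+2e_0.$$
Put $\lambda_-=(1-e_0)\sqrt{2\log p}$ and take $\alpha=1/40$. Then $t_i\ge\lambda_-$ for $i\le2p^{e_0}$ and large $p$. Call a term *small* if it is $O(n^Cp^{-e_0})$ with an absolute exponent $C$. A sufficiently large $K$ makes all such terms below $O(n^{-10})$.

Suppose (10) holds, except that $|\Gamma_{jk}|\le\rho+o(1)$ for neighbors. For a neighbor pair, Gaussian tail bounds for $u_j\pm u_k$ give
$$P(|u_j|\wedge|u_k|\ge\lambda_--1)\le p^{-1-e_0}. \tag{24}$$
This bound also holds along the interpolation. It persists after conditioning on a fixed number of further coordinates bounded by $\log p$, provided these are neighbors neither of each other nor of $j$ or $k$. We now give the changes needed in each preceding proof.

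*Proposition 2 (i).* For $m\ge n^4$, Cauchy–Schwarz shows that neighbor pairs add $O^*(n^2pq_J)$ to (12). This adds only $O^*(1/n)$ to the $L_2$ norm of $\max_{i\le m}|D_i|/m$. For $m<n^4$, all intervals lie above $\lambda_-$, and the added term is small by (24).

*Proposition 2 (ii).* By (24), neighbor pairs contribute a small amount to the interpolation derivative. Set their entries in $A$ and $B$ to zero. This changes $\|A\|$ by at most $Cn^2\le p/n$.

Each moment in Step 5 involves at most 80 indices. Consider tuples whose induced neighbor graph has an edge and has $k$ components. There are $O(n^Cp^k)$ such tuples. Retain an edge from one component and one vertex from each other component. By the conditional form of (24), the probability that these are all active is $O((N/p)^{k-1}p^{-1-e_0})$.

These tuples thus have a small total contribution. So do the expressions from (11) assigned to them, since they form a fraction $O(n^2/p)$ of all tuples. The moment bounds in Step 5 acquire only small additive errors. Steps 1, 3, 4 and 6 are unchanged.

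*Lemmas 1 and 2, setting A.* With probability $1-O(s^2n^4/p)$, no two elements of $S$ are neighbors or share a neighbor. Let $\partial S$ be the set of their neighbors, so that $|\partial S|\le n^3$. Lemma 1 applies on $S$. Outside $S\cup\partial S$, it gives the modified form of (10).

For $j\in\partial S$, we have $|c_j|\le(\rho+o(1))\lambda$, because $s\mu\to0$. The noise on $\partial S$ has maximum at most $3\sqrt{\log n}$ with probability tending to one. For large $K$, it follows that $\|Y^o_{\partial S}\|_\infty\le\lambda_--1$ with probability tending to one.

These coordinates, and the same number of null coordinates in (2), therefore stay outside the top $N$. They shift only ranks above $p^{e_0}$, and by at most $n^3$. Thus (20), (21) and the coupling in Lemma 2 remain valid.

*Lemma 3.* Add to $\mathcal A$ the requirement that $S$ contain no neighbors. The bound for $\mathsf E\Lambda$ is unchanged when each successive index is restricted to non-neighbors of its predecessors. We must still show that $q_Y$ gives vanishing mass to supports containing neighbors.

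For $a,b\ge0$, we have $k_\lambda(b-a)\ge k_\lambda(b+a)$ and $\psi(b)-\psi(b-a)\ge\psi(b+a)-\psi(b)\ge0$. Differentiation then shows that
$$\{k_\lambda(b-a)+k_\lambda(b+a)\}/k_\lambda(b)$$
is nondecreasing in $b\ge0$. By invariance of the prior, swapping two labels shows that $q_Y(j\in S)\ge q_Y(k\in S)$ whenever $|Y_j|\ge|Y_k|$.

If $i_j$ is the rank of $|Y_j|$, this gives $q_Y(j\in S)\le s/i_j$. The same argument conditionally on $\theta_j$ gives
$$q_Y(j,k\in S)\le\frac{s^2}{i_j(i_k-1)},\qquad i_k>1.$$
By (24) and the bound on $\partial S$, with probability tending to one every neighbor pair has a member of rank at least $p^{e_0}$. The sum of the last display over neighbor pairs is then at most $Cs^2n^2p^{-e_0}\log p\to0$.

The proof of Theorem 1 now applies without change. $\square$

**Proof of Proposition 1.** (i) Let $s'=\min(s,\lfloor\sqrt n\rfloor)$ and $b^2=\alpha\log n$. Test $\theta=0$ against a uniformly chosen support of size $s'$ with independent entries $\pm b$. In (2), the $\chi^2$ divergence is at most $\exp(s'^2e^{b^2}/p)-1\to0$.

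In (1), averaging over the signs gives $\mathsf E\|X\theta\|_2^2=s'b^2\ge c'\sqrt n$ and $\mathsf E\|X\theta\|_2^4\le3(s'b^2)^2$. By the Paley–Zygmund inequality, $\|X\theta\|_2^2\ge c'\sqrt n/2$ with probability at least $1/12$. The average power of the test $\|y\|_2^2>n$ therefore exceeds its size by a positive constant. The same test is available in $\bar{\mathcal E}_X$.

(ii) Let $\theta$ have one nonzero entry $\pm b$, with uniform position and sign and fixed $b>0$. An action is a vector $v\in\mathbb R^n$, and it succeeds if $v^TX\theta>0$. In (1), the action $v=y$ succeeds with probability $\Phi(b)$.

In (2), put $\ell_j^\pm=\exp(\pm b\xi_j-b^2/2)$. Let $w_j(v)=1$ if $x_j^Tv>0$, and $w_j(v)=-1$ otherwise. The best success probability is at most
$$\frac12+\frac1{4p}\,\mathsf E\max_v\sum_jw_j(v)(\ell_j^+-\ell_j^-).$$
By Sauer's lemma, there are at most $(ep/n)^n$ patterns $w(v)$. The differences $\ell_j^+-\ell_j^-$ are independent and symmetric, with variance at most $2e^{b^2}$. Conditioning on their magnitudes and applying the maximal inequality for Rademacher sums bounds the second term by
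$$Ce^{b^2/2}\sqrt{n\log(ep/n)/p}\to0.$$
Thus $\liminf\Delta(\mathcal E_X,\mathcal S)\ge\Phi(b)-1/2$ for every $b$. Letting $b\to\infty$ completes the proof. $\square$

## References

[ACP11] E. Arias-Castro, E. J. Candès and Y. Plan, *Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism*, Ann. Statist. **39** (2011).

[ACR24] K. Abraham, I. Castillo and E. Roquain, *Sharp multiple testing boundary for sparse sequences*, Ann. Statist. **52** (2024).

[Ber64] S. M. Berman, *Limit theorems for the maximum term in stationary sequences*, Ann. Math. Statist. **35** (1964).

[BHJ92] A. D. Barbour, L. Holst and S. Janson, *Poisson Approximation*, Oxford University Press, 1992.

[BL96] L. D. Brown and M. G. Low, *Asymptotic equivalence of nonparametric regression and white noise*, Ann. Statist. **24** (1996).

[BNST18] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov, *Variable selection with Hamming loss*, Ann. Statist. **46** (2018).

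[CG17] T. T. Cai and Z. Guo, *Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity*, Ann. Statist. **45** (2017).

[CP09] E. J. Candès and Y. Plan, *Near-ideal model selection by $\ell_1$ minimization*, Ann. Statist. **37** (2009).

[DJ04] D. Donoho and J. Jin, *Higher criticism for detecting sparse heterogeneous mixtures*, Ann. Statist. **32** (2004).

[DSL24] R. Dudeja, S. Sen and Y. M. Lu, *Spectral universality in regularized linear regression with nearly deterministic sensing matrices*, IEEE Trans. Inform. Theory **70** (2024).

[DT89] H. Dehling and M. S. Taqqu, *The empirical process of some long-range dependent sequences with an application to U-statistics*, Ann. Statist. **17** (1989).

[Efr07] B. Efron, *Correlation and large-scale simultaneous significance testing*, J. Amer. Statist. Assoc. **102** (2007).

[FR13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

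[HN24] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv preprint, 2024.

[ITV10] Yu. I. Ingster, A. B. Tsybakov and N. Verzelen, *Detection boundary in sparse regression*, Electron. J. Stat. **4** (2010).

[JJ12] P. Ji and J. Jin, *UPS delivers optimal phase diagram in high-dimensional variable selection*, Ann. Statist. **40** (2012).

[JM14] A. Javanmard and A. Montanari, *Confidence intervals and hypothesis testing for high-dimensional regression*, J. Mach. Learn. Res. **15** (2014).

[JM18] A. Javanmard and A. Montanari, *Debiasing the Lasso: optimal sample size for Gaussian designs*, Ann. Statist. **46** (2018).

[MSB+26] A. Maleki, S. Sen, S. Balakrishnan et al., *High-dimensional statistics: reflections on progress and open problems*, arXiv:2605.05076, 2026.

[NT20] M. Ndaoud and A. B. Tsybakov, *Optimal variable selection and adaptive noisy compressed sensing*, IEEE Trans. Inform. Theory **66** (2020).

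[Nus96] M. Nussbaum, *Asymptotic equivalence of density estimation and Gaussian white noise*, Ann. Statist. **24** (1996).

[Pei10] C. Peikert, *An efficient and parallel Gaussian sampler for lattices*, CRYPTO 2010.

[Rei08] M. Reiß, *Asymptotic equivalence for nonparametric regression with multivariate and random design*, Ann. Statist. **36** (2008).

[SC16] W. Su and E. J. Candès, *SLOPE is adaptive to unknown sparsity and asymptotically minimax*, Ann. Statist. **44** (2016).

[Tor91] E. Torgersen, *Comparison of Statistical Experiments*, Cambridge University Press, 1991.

[vdGBRD14] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure, *On asymptotically optimal confidence regions and tests for high-dimensional models*, Ann. Statist. **42** (2014).

[Wai09] M. J. Wainwright, *Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)*, IEEE Trans. Inform. Theory **55** (2009).

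[ZZ14] C.-H. Zhang and S. S. Zhang, *Confidence intervals for low dimensional parameters in high dimensional linear models*, J. R. Stat. Soc. Ser. B **76** (2014); arXiv:1110.2563.
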